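# A Short Proof of the Simple Regret Bound for Stochastic Contextual Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the MULog algorithm of Liu et al. (2026a) has simple regret $\tilde{\mathcal O}(d/\sqrt T)$ in stochastic contextual logistic bandits, with a leading term free of the curvature constant $\kappa$. The proof rests on one observation: on the algorithm's confidence set, the loss is strongly convex in the norm given by the algorithm's design matrix. This bounds the diameter of the set deterministically. No self-concordance lemma, self-normalized concentration inequality or second-order expansion of the regret is needed. For the same algorithm and parameters, our bound implies the original formal bound with its constants, and lowers $\kappa^3$ to $\kappa$ in the remainder. A brief additional argument removes a factor $\sqrt{\log T}$ from the leading term.

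## 1 Introduction

We consider logistic bandits with independent, identically distributed contexts. A learner explores for $T$ rounds and sees binary rewards governed by an unknown $d$-dimensional parameter of norm at most $S$. It then commits to a policy $\hat\pi$. Its simple regret $\mathfrak R(\hat\pi)$ is the expected reward that this policy loses on a fresh context.

The main result of Liu et al. (2026a), their Theorem 2, states that with probability at least $1-\delta$ their algorithm MULog satisfies

$$\mathfrak R(\hat\pi)\le \mathfrak c\,d\sqrt{\log(T/\delta)/T}+\mathrm{poly}\big(d,\kappa,\log T,\log(1/\delta)\big)/T. \tag{1}$$

Here $\kappa$ can be exponential in $S$. The formal version that they prove, their Theorem 7, has an additional factor $\mathrm{poly}(S)\sqrt{\log T}$ in the leading term.

Their proof imports the self-normalized Bernstein inequality of Faury et al. (2020), and the confidence set and self-concordance bounds of Abeille et al. (2021). These control the estimation error in the norm of the Hessian at the true parameter. The regret is then expanded to second order. Each order needs its own monotonicity lemma and an application of a martingale inequality proved by peeling.

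We never use the Hessian at the true parameter. The design matrix of MULog is a lower bound on the Hessian throughout the confidence set, and the loss varies little on that set. Comparing two points with their midpoint therefore bounds the diameter of the set. Since the set is convex, the mean value theorem bounds the regret by exactly the quantity that MULog maximizes. What remains is the argument for linear bandits.

Several ingredients come from earlier work. The decreasing uncertainty argument is due to Zanette et al. (2021), and Liu et al. (2026a) adapted it to this model. The pessimistic design matrix, and its use as a lower bound on the Hessian, go back to Faury et al. (2020). Closest in technique are Lee et al. (2024). They also replace self-concordance control by worst-case curvature over likelihood confidence sets, in their case for cumulative regret. Appendix A gives further credits.

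We make three contributions. First, we prove a bound that implies Theorem 7 of Liu et al. (2026a), using only Ville's inequality and elementary facts (Theorem 1). Second, we remove the extra $\sqrt{\log T}$, which their proof leaves in place (Theorem 2). Third, we obtain Eq. (1) as written. Its constant depends only on $S$ for the original confidence radii and is universal for smaller radii (Corollary 1). We show that the original radii do not permit a universal constant (Proposition 1).

## 2 Preliminaries

This section fixes the notation and the model, and recalls the estimator.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_d(S)$ for the closed ball of radius $S$, and $\|x\|_A^2=x^\top Ax$. The semidefinite order is $\preceq$, and dots denote derivatives. The sigmoid $\mu(z)=1/(1+e^{-z})$ has $1/\dot\mu(z)=2+2\cosh z\ge4+z^2$ and $\ddot\mu=\dot\mu(1-2\mu)$. Hence

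$$\dot\mu(z)\le\tfrac14,\qquad z^2\dot\mu(z)\le1,\qquad|\ddot\mu(z)|\le\tfrac14. \tag{2}$$

### 2.2 Problem Setup

Each context $s$ has a finite action set $\mathcal A(s)$ and known features $\phi(s,a)\in\mathbb R^d$. (Compact feature sets can be allowed without changing the proofs.) In round $t$, a context $S_t$ is drawn from an unknown distribution $\nu$, independently of the past. The learner picks $A_t\in\mathcal A(S_t)$, with feature $x_t=\phi(S_t,A_t)$, and observes a Bernoulli reward $X_t$ with mean $\mu(x_t^\top\theta_*)$. The policy returned after $T$ rounds has simple regret

$$\mathfrak R(\hat\pi)=\int\Big[\max_{a\in\mathcal A(s)}\mu(\phi(s,a)^\top\theta_*)-\mu(\phi(s,\hat\pi(s))^\top\theta_*)\Big]\nu(ds).$$

**Assumption 1.** *The features satisfy $R:=\sup_{s,a}\|\phi(s,a)\|\le1$.*

**Assumption 2.** *The learner is given $S>0$ with $\|\theta_*\|\le S$.*

The constant $\kappa$ is the supremum of $1/\dot\mu(\phi(s,a)^\top\theta)$ over all $s$, $a$ and $\theta\in\mathbb B_d(S)$. Thus $\kappa=1/\dot\mu(SR)\ge4+S^2R^2$.

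### 2.3 Logistic Regression

Let $P_\theta(\cdot\mid x)$ be the Bernoulli law with mean $\mu(x^\top\theta)$. For $\lambda>0$, the regularized loss and its Hessian are

$$\mathcal L_t(\theta)=\lambda\|\theta\|^2-\sum_{i<t}\log P_\theta(X_i\mid x_i),\qquad\nabla^2\mathcal L_t(\theta)=2\lambda I+\sum_{i<t}\dot\mu(x_i^\top\theta)x_ix_i^\top. \tag{3}$$

We write $\hat\theta_t$ for the minimizer of $\mathcal L_t$ over $\mathbb R^d$.

## 3 Algorithm and Results

We recall the algorithm, state two lemmas about its confidence sets, and then give the regret bounds. All proofs are in the appendices. Throughout, $T\ge1$ and $\delta\in(0,1)$ are arbitrary.

### 3.1 Uncertainty Maximization: MULog

Given radii $\beta_1,\dots,\beta_T$, MULog uses the nested, compact, convex sets

$$\mathcal W_t=\big\{\theta\in\mathbb B_d(S):\ \mathcal L_i(\theta)-\mathcal L_i(\hat\theta_i)\le\beta_i^2\ \text{ for all } i<t\big\}. \tag{4}$$

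Eq. (11) of Liu et al. (2026a) prints the threshold without the square. We follow the proofs of their Lemmas 5 and 14, which use the square. The uncertainty score is

$$U(s,a,\theta,L)=\dot\mu(\phi(s,a)^\top\theta)\,\|\phi(s,a)\|_{L^{-1}}.$$

**Algorithm 1** MULog (Liu et al., 2026a)

1. Set $L_1=\lambda I$.
2. For $t=1,\dots,T$:
   - Observe $S_t$. Let $(A_t,\theta_t)$ maximize $U(S_t,a,\theta,L_t)$ over $\mathcal A(S_t)\times\mathcal W_t$, and play $A_t$.
   - Let $\theta_t'$ minimize $\dot\mu(x_t^\top\theta)$ over $\mathcal W_t$, and put $w_t=\dot\mu(x_t^\top\theta_t')$.
   - Set $L_{t+1}=L_t+w_tx_tx_t^\top$.
3. Choose any $\theta^{\rm out}\in\mathcal W_{T+1}$ and return $\hat\pi(s)\in\arg\max_a\phi(s,a)^\top\theta^{\rm out}$.

Note that $1/\kappa\le w_t\le1/4$. If some $\mathcal W_t$ is empty, the algorithm may continue in any way.

**Choice of parameters.** Let $\Gamma_t=d\log(1+tR^2/(4d\lambda))$, and abbreviate $\Gamma=\Gamma_T$ and $\beta=\beta_T$. We call deterministic parameters $\lambda>0$ and $2\le\beta_1\le\dots\le\beta_T$ *admissible* if

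$$\beta_t^2\ge\lambda S^2+\Gamma_t/2+\log(2/\delta)\qquad\text{for all }t\le T. \tag{5}$$

The *original radii* of Liu et al. (2026a), at the confidence level $\delta/2$ used in their proof, are

$$\beta_t=\rho_t+\frac{\rho_t^2}{\sqrt\lambda},\qquad\rho_t=\Big(S+\frac12\Big)\sqrt\lambda+\frac{4d\ell_t}{\sqrt\lambda},\qquad\ell_t=\log\max\Big\{e\sqrt{1+\tfrac t{4d}},\ \frac2\delta\Big\}. \tag{6}$$

They are admissible for every $\lambda>0$ (Appendix D). The *original tuning* uses them with $\lambda=\max\{1,2d\ell_T/S\}$.

### 3.2 Simple Regret Bounds

The first lemma is standard. It shows that admissible parameters keep $\theta_*$ in all the sets $\mathcal W_t$.

**Lemma 1** (Coverage). *With probability at least $1-\delta/2$, for all $t\ge1$,*
$$\mathcal L_t(\theta_*)-\mathcal L_t(\hat\theta_t)\le\lambda S^2+\Gamma_t/2+\log(2/\delta).$$

The second lemma is the source of the simplification. It holds on every sample path and does not mention $\theta_*$.

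**Lemma 2** (Diameter). *For admissible parameters, $t\le T+1$ and $\theta,\tilde\theta\in\mathcal W_t$, we have $\|\theta-\tilde\theta\|_{L_t}\le3\beta$.*

By Lemma 2, the regret at a context is at most $6\beta$ times the largest final uncertainty there. Uncertainty decreases over time, so the elliptical potential lemma yields our main bound.

**Theorem 1** (MULog Simple Regret Bound). *Under Assumptions 1 and 2, MULog with admissible parameters satisfies, with probability at least $1-\delta$,*
$$\mathfrak R(\hat\pi)\le4\beta\sqrt{\frac\Gamma T}+\frac{7\kappa\beta^2\Gamma+3\log(2/\delta)}T.$$

Restarting the potential argument at rounds $1,2,4,\dots$ replaces $\Gamma$ by $d$ in the leading term.

**Theorem 2** (Removing a Logarithm). *Under the same conditions, with probability at least $1-\delta$,*
$$\mathfrak R(\hat\pi)\le72\beta\sqrt{\frac dT}+\frac{136\kappa\beta^2\Gamma+24\log(2T/\delta)}T.$$

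Substituting the parameters gives both forms of the result of Liu et al. (2026a). Part (a) below is their Theorem 7 and needs only Theorem 1. Part (b) is their Theorem 2.

**Corollary 1.** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-\delta$.*

*(a) Use the original tuning. Put $\gamma=(4+4S)\rho_{T+1}+\sqrt{8S+8}\,\beta_{T+1}$, $\Lambda=d\log(1+T/(d\lambda))$ and $J=16\log\log(4T/\delta)$. Then*
$$\mathfrak R(\hat\pi)\le\gamma\sqrt{\frac\Lambda T}+\frac{\kappa\gamma^2\Lambda+J}T+\frac{\kappa^3\gamma^2(J+\Lambda)}{16T}.$$

*(b) Use $\lambda=S^{-2}$ and $\beta_t^2=4+\Gamma_t+\log(2/\delta)$. Then, for a universal constant $\mathfrak c$,*
$$\mathfrak R(\hat\pi)\le\mathfrak c\,d\sqrt{\frac{\log(T/\delta)}T}+\mathfrak c\,\frac{\kappa d^2\log^2(4T/\delta)}T.$$
*With the original tuning, the same bound holds with $\mathfrak c$ depending only on $S$.*

The dependence on $S$ in the last statement cannot be removed by a better analysis.

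**Proposition 1.** *Fix $S>0$ and use the original radii, with any choice of $\lambda$. If Eq. (1) holds for all instances, all $T$ and $\delta$, and every choice of $\theta^{\rm out}\in\mathcal W_{T+1}$, then $\mathfrak c\ge\sqrt2\,S^{3/2}$.*

**Comparison with the proof of Liu et al. (2026a).** Lemmas 1 and 2 replace their two imported confidence bounds, the self-concordance control and the resulting error bound (their Lemmas 2 and 9–14). The mean value theorem eliminates their second-order term $R_2$, together with their Lemma 16 and the factor $\kappa^3$. One use of Markov's inequality (Lemma 4) replaces their Theorems 9 and 10 and Corollary 4.

## 4 Conclusions

The nested convex sets of MULog were introduced to make the algorithm tractable and its uncertainty monotone. They also make the loss strongly convex in the right norm, which reduces the logistic analysis almost to the linear one. We have not treated the Thompson sampling algorithm THATS of Liu et al. (2026a). Its weights are computed over sets that are not nested, so Lemma 2 does not directly apply to those sets.

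## A More Related Work

Lemmas 1, 3 and 4 are not new, and we prove them for completeness. Lemma 1 combines the method of mixtures (Robbins, 1970) with the Gaussian-prior bound of Kakade & Ng (2005). General treatments of such confidence sets are given by Lee et al. (2024), Clerico et al. (2025) and Kirschner et al. (2025). Lemma 3 is the elliptical potential lemma (Hazan et al., 2007; Abbasi-Yadkori et al., 2011). Lemma 4 combines the averaging step of Zanette et al. (2021) with a multiplicative Chernoff bound.

Pacchiano et al. (2024) bound simple regret for general function classes through the eluder dimension. Liu et al. (2026b) study a variant of MULog with a different score and no contexts, and give an instance-dependent bound. That is a different theorem from the one proved here.

For a fixed action set in the linear model, greedy uncertainty sampling converges to an optimal design (Wynn, 1970), so its uncertainty is asymptotically $\sqrt{d/T}$. Theorem 2 is a finite-time counterpart for random contexts. We know of no earlier source for the argument in Appendix C.

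## B Regret Analysis of MULog (Theorem 1)

### B.1 Results on the Confidence Set

We use Ville's inequality (Ville, 1939): a nonnegative martingale $(Z_t)$ with $Z_1=1$ satisfies $\mathbb P(\sup_tZ_t\ge1/\eta)\le\eta$ for every $\eta>0$.

*Proof of Lemma 1.* Each likelihood ratio below has conditional mean one, so

$$Z_t=\Big(\frac\lambda\pi\Big)^{d/2}\!\int e^{-\lambda\|\theta\|^2}\prod_{i<t}\frac{P_\theta(X_i\mid x_i)}{P_{\theta_*}(X_i\mid x_i)}\,d\theta=\Big(\frac\lambda\pi\Big)^{d/2}e^{-\lambda\|\theta_*\|^2}\!\int e^{\mathcal L_t(\theta_*)-\mathcal L_t(\theta)}d\theta$$

is a nonnegative martingale with $Z_1=1$. Let $Q=I+\frac1{8\lambda}\sum_{i<t}x_ix_i^\top$. Since $\nabla^2\mathcal L_t\preceq2\lambda Q$ and $\nabla\mathcal L_t(\hat\theta_t)=0$, we have $\mathcal L_t(\theta)\le\mathcal L_t(\hat\theta_t)+\lambda\|\theta-\hat\theta_t\|_Q^2$. Evaluating the Gaussian integral gives

$$\log Z_t\ge\mathcal L_t(\theta_*)-\mathcal L_t(\hat\theta_t)-\lambda S^2-\tfrac12\log\det Q.$$

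By the AM–GM inequality, $\log\det Q\le d\log(\operatorname{tr}Q/d)\le\Gamma_t$. Now apply Ville's inequality with $\eta=\delta/2$. □

*Proof of Lemma 2.* The $L_1$-diameter of $\mathcal W_1=\mathbb B_d(S)$ is $2\sqrt\lambda S\le2\beta$. Next let $\theta,\tilde\theta\in\mathcal W_{t+1}$ with $1\le t\le T$. Because the sets are nested, every $\vartheta\in\mathcal W_{t+1}$ satisfies $\dot\mu(x_i^\top\vartheta)\ge w_i$ for all $i\le t$. By Eq. (3), $\nabla^2\mathcal L_t\succeq L_t$ on the convex set $\mathcal W_{t+1}$. Strong convexity and Eq. (4) give

$$\frac18\|\theta-\tilde\theta\|_{L_t}^2\le\frac{\mathcal L_t(\theta)+\mathcal L_t(\tilde\theta)}2-\mathcal L_t\Big(\frac{\theta+\tilde\theta}2\Big)\le\beta^2,$$

since all three losses lie in $[\mathcal L_t(\hat\theta_t),\mathcal L_t(\hat\theta_t)+\beta^2]$. Also, by Eq. (2), $w_t(x_t^\top\vartheta)^2\le\dot\mu(x_t^\top\vartheta)(x_t^\top\vartheta)^2\le1$ on $\mathcal W_{t+1}$. Therefore

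$$\|\theta-\tilde\theta\|_{L_{t+1}}^2=\|\theta-\tilde\theta\|_{L_t}^2+w_t\big(x_t^\top\theta-x_t^\top\tilde\theta\big)^2\le8\beta^2+4\le9\beta^2.\qquad\square$$

### B.2 Proof of the Regret Bound

Define

$$f_t(s)=\min\Big\{1,\ 6\beta\max_{a\in\mathcal A(s),\,\theta\in\mathcal W_t}U(s,a,\theta,L_t)\Big\},\qquad u_t=\int f_t\,d\nu,$$

with $f_t=0$ if $\mathcal W_t$ is empty. The function $f_t$ is determined by the first $t-1$ rounds. It decreases in $t$, because $\mathcal W_t$ shrinks and $L_t$ grows. We work on the event $E=\{\theta_*\in\mathcal W_{T+1}\}$, which has probability at least $1-\delta/2$ by Lemma 1 and Eq. (5).

**Step 1: regret is at most the final uncertainty.** Since $\hat\pi$ is greedy for $\theta^{\rm out}$, its regret at a context $s$ is at most
$$2\max_a\big|\mu(\phi(s,a)^\top\theta_*)-\mu(\phi(s,a)^\top\theta^{\rm out})\big|.$$
By the mean value theorem and convexity, each absolute difference equals $\dot\mu(\phi(s,a)^\top\theta)\,|\phi(s,a)^\top(\theta_*-\theta^{\rm out})|$ for some $\theta\in\mathcal W_{T+1}$. By Cauchy–Schwarz and Lemma 2, this is at most $3\beta\,U(s,a,\theta,L_{T+1})$. The regret at $s$ is also at most one, so

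$$\mathfrak R(\hat\pi)\le u_{T+1}. \tag{7}$$

**Step 2: the uncertainty in one round.** Let $q_t=\|x_t\|_{L_t^{-1}}$ and $p_t=\|x_t\|_{L_{t+1}^{-1}}$. The Sherman–Morrison formula gives $p_t^2=q_t^2/(1+w_tq_t^2)$. Both $\theta_t$ and $\theta_t'$ lie in $\mathcal W_t$, so Lemma 2 and $|\ddot\mu|\le1/4$ give $\dot\mu(x_t^\top\theta_t)\le w_t+\frac34\beta q_t$. By the choice of $(A_t,\theta_t)$,

$$f_t(S_t)\le6\beta w_tq_t+\tfrac92\beta^2q_t^2.$$

Add the inequality $w_tq_t^2f_t(S_t)\le\frac12\beta^2q_t^2$, which holds because $f_t\le1$, and divide by $1+w_tq_t^2$. This yields

$$f_t(S_t)\le6\beta w_tp_t+5\beta^2p_t^2. \tag{8}$$

**Step 3: summing.** Lemma 3 with $v_t=\sqrt{w_t}\,x_t$ gives $\sum_{t\le T}w_tp_t^2\le\Gamma$. Since $1/\kappa\le w_t\le1/4$,

$$\sum_{t\le T}w_t^2p_t^2\le\Gamma/4,\qquad\sum_{t\le T}p_t^2\le\kappa\Gamma. \tag{9}$$

By Eq. (8) and Cauchy–Schwarz, $\sum_{t\le T}f_t(S_t)\le3\beta\sqrt{T\Gamma}+5\kappa\beta^2\Gamma$. By Lemma 4, outside a further event of probability at most $\delta/2$,

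$$Tu_{T+1}\le\frac43\sum_{t\le T}f_t(S_t)+3\log\frac2\delta\le4\beta\sqrt{T\Gamma}+7\kappa\beta^2\Gamma+3\log\frac2\delta.$$

Together with Eq. (7), this proves Theorem 1. □

## C Removing a Logarithm (Theorem 2)

We keep the notation of Appendix B.2 and again work on $E$. The idea is to bound $u_{2n}$ in terms of $u_n$.

Fix a power of two $n$ with $2n\le T+1$. For $n\le t<2n$, put $g_t=f_n(S_t)$ and $a_t=6\beta w_tp_t$. All sums below run over those $t\in[n,2n)$ with $g_t>0$.

For $\tau\in(0,1]$, let $v_t=2w_tx_t\mathbf 1\{g_t<\tau\}$. Then $v_tv_t^\top\preceq L_{t+1}-L_t$, because $4w_t\le1$. If $g_t<\tau$, then the truncation in $f_n(S_t)$ is inactive. Since $\theta_t'\in\mathcal W_n$, in that case
$$3\beta\|v_t\|_{L_n^{-1}}=6\beta\,U(S_t,A_t,\theta_t',L_n)\le g_t<\tau.$$
Lemma 3, started at $L_n$, therefore gives

$$\sum_ta_t^2\,\mathbf 1\{g_t<\tau\}\le9\beta^2d\log\Big(1+\frac{n\tau^2}{9\beta^2d}\Big).$$

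We integrate this against $\tau^{-2}d\tau$. We have $1/g_t=1+\int_0^1\mathbf 1\{g_t<\tau\}\tau^{-2}d\tau$, and integration by parts gives $\int_0^\infty\log(1+c^2\tau^2)\tau^{-2}d\tau=\pi c$ for $c>0$. With Eq. (9), we obtain

$$\sum_t\frac{a_t^2}{g_t}\le9\beta^2\Gamma+3\pi\beta\sqrt{nd}.$$

Next, the inequality $y^2\le a^2+2y(y-a)$, Eq. (8) and $0\le f_t(S_t)\le g_t$ give $f_t(S_t)^2\le a_t^2+10\beta^2p_t^2g_t$. Hence

$$\sum_t\frac{f_t(S_t)^2}{f_n(S_t)}\le3\pi\beta\sqrt{nd}+(9+10\kappa)\beta^2\Gamma.$$

For $t\ge n$, the functions $f_t^2/f_n$, with $0/0=0$, satisfy the hypotheses of Lemma 4. Apply it with $\eta=\delta/(2T)$ for each of the at most $T$ values of $n$, and use $\kappa\ge4$. Outside a further event of probability at most $\delta/2$, all these $n$ satisfy

$$\int\frac{f_{2n}^2}{f_n}\,d\nu\le\varepsilon_n:=4\pi\beta\sqrt{\frac dn}+\frac{17\kappa\beta^2\Gamma+3\log(2T/\delta)}n.$$

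By Cauchy–Schwarz, $u_{2n}\le\sqrt{u_n\varepsilon_n}$. Thus $u_n\le4\varepsilon_n$ implies $u_{2n}\le2\varepsilon_n\le4\varepsilon_{2n}$. Since $u_1\le1\le4\varepsilon_1$, induction gives $u_N\le4\varepsilon_N$ for the largest power of two $N\le T+1$. As $N>T/2$, Eq. (7) yields $\mathfrak R(\hat\pi)\le u_N\le4\varepsilon_{T/2}$. This proves Theorem 2, because $16\sqrt2\,\pi<72$. □

## D Choice of Parameters (Corollary 1 and Proposition 1)

The radii in Eq. (6) are nondecreasing, and $\rho_t^2\ge\lambda S^2+4d\ell_t+d/\lambda$ because $\ell_t\ge1$. Also $\log(2/\delta)\le\ell_t$ and
$$\Gamma_t\le d\log\Big(1+\frac t{4d}\Big)+d\log\Big(1+\frac1\lambda\Big)\le2d\ell_t+\frac d\lambda.$$
So, for every $\lambda>0$, the radii $\rho_t$ are admissible, and hence so are the larger radii $\beta_t$.

*Proof of Corollary 1.* (a) The original tuning has $\rho_T/\sqrt\lambda\le3S+\frac12$. Hence $\beta\le(3+3S)\rho_T$ and $\gamma\ge(\frac43+\sqrt8)\beta\ge4\beta$. Moreover $\Gamma\le\Lambda$, and $J>5$ gives $3\log(2/\delta)\le3\beta^2\le\gamma^2J/16$. Each of the three terms in Theorem 1 is thus bounded by a separate term of the claim.

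(b) If $T<\kappa$, then $\mathfrak R(\hat\pi)\le1\le\kappa/T$ and we are done. Otherwise $T\ge4+S^2R^2$. Put $\iota=\log(T/\delta)$. The tuning with $\lambda=S^{-2}$ is admissible, and it has $\Gamma\le2d\iota$ and $\beta^2\le6d\iota$. The original tuning has $\ell_T\le\iota$ and $\Gamma\le2d\iota$, as well as $\lambda\le(1+2/S)d\iota$ and $\beta\le9(1+S)^2\sqrt\lambda$. In both cases, substitute into Theorem 2. □

*Proof of Proposition 1.* Take $d=1$, a single context, two actions with features $\pm1$, and $\delta=1/T$. Let $b=4\sqrt{S^3\log T}$ and $\theta_*=\epsilon:=b/\sqrt T$, with $T$ large enough that $\epsilon\le S$. Since $\rho_t^2\ge16S\ell_t$ and $\rho_t^2\ge\lambda S^2$, we have $\beta_t^2\ge\rho_t^2+\rho_t^4/\lambda\ge\rho_t^2+b^2$.

By Lemma 1, with probability at least $1-\delta/2$, we have $\mathcal L_t(\epsilon)-\mathcal L_t(\hat\theta_t)\le\rho_t^2$ for all $t\le T$. Further,
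$$\mathcal L_t(-\epsilon)-\mathcal L_t(\epsilon)=\epsilon\sum_{i<t}(2X_i-1)x_i.$$
The terms $(2X_i-1)x_i$ are independent signs with mean $\tanh(\epsilon/2)\le\epsilon/2$. For $t\le T$, the right side therefore has mean at most $b^2/2$ and variance at most $b^2$. By Kolmogorov's maximal inequality, it is at most $b^2$ for all $t\le T$ with probability at least $1-4/b^2$.

Hence $-\epsilon\in\mathcal W_{T+1}$ with probability tending to one as $T\to\infty$. The choice $\theta^{\rm out}=-\epsilon$ has regret $\tanh(\epsilon/2)\sim\sqrt2\,S^{3/2}\sqrt{\log(T/\delta)/T}$. The remainder in Eq. (1) is of smaller order, which proves the claim. □

## E Technical Lemmas

**Lemma 3** (Elliptical potential). *Let $M_1\succ0$ and $M_{t+1}\succeq M_t+v_tv_t^\top$ for $t=1,\dots,n$, where $v_t\in\mathbb R^d$. Then*
$$\sum_{t=1}^n\|v_t\|_{M_{t+1}^{-1}}^2\le d\log\Big(1+\frac1d\sum_{t=1}^n\|v_t\|_{M_1^{-1}}^2\Big).$$

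*Proof.* Replacing $M_t$ by $M_1+\sum_{i<t}v_iv_i^\top\preceq M_t$ can only increase the left side, so assume $M_{t+1}=M_t+v_tv_t^\top$. By the matrix determinant lemma,
$$\|v_t\|_{M_{t+1}^{-1}}^2=1-\frac{\det M_t}{\det M_{t+1}}\le\log\frac{\det M_{t+1}}{\det M_t}.$$
The right sides sum to $\log\det(M_1^{-1/2}M_{n+1}M_1^{-1/2})$. This matrix has trace $d+\sum_t\|v_t\|_{M_1^{-1}}^2$. Apply the AM–GM inequality to its eigenvalues. □

**Lemma 4** (Decreasing functions). *Let $h_m\ge\dots\ge h_{m+n}$ be random functions from contexts to $[0,1]$, with $h_t$ determined by the first $t-1$ rounds. For $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$n\int h_{m+n}\,d\nu\le\frac43\sum_{t=m}^{m+n-1}h_t(S_t)+3\log\frac1\eta.$$

*Proof.* Write $\bar h_t=\int h_t\,d\nu$. Since $e^{-y/2}\le1-\frac38y$ on $[0,1]$, the conditional mean of $e^{-h_t(S_t)/2}$ given the first $t-1$ rounds is at most $e^{-3\bar h_t/8}$. Hence
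$$\mathbb E\exp\sum_{t=m}^{m+n-1}\Big(\frac38\bar h_t-\frac12h_t(S_t)\Big)\le1.$$
By Markov's inequality, the sum is at most $\log(1/\eta)$ with probability at least $1-\eta$. Multiply by $8/3$ and use $\bar h_t\ge\bar h_{m+n}$. □
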